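\documentclass[conference,a4paper]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb}
\usepackage[noadjust]{cite}
\newcommand{\beats}{\succcurlyeq}

\begin{document}

\title{A Short Proof of the Self-Dual Inequalities \\
       That Order Polarized BECs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
$1-(1-x^a)^b \geq (1-(1-x)^a)^b$, with real $a,b>1$, holds for all
$x\in[0,1]$ as soon as it holds for $x=1/2$.  This is the theorem by which
Lin and Wang settled Wu and Siegel's conjecture on polar codes over binary
erasure channels.  Their proof uses a system of differential equations in six
unknowns and a version of Green's theorem for function composition.  We give
a half-page proof that uses Rolle's theorem and the convexity of a norm.
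\end{abstract}

\section{Introduction}

To construct a polar code \cite{Ari09} is to decide which synthetic channels
are the reliable ones.  Some decisions can be read off the binary indices:
changing a $0$ into a $1$ improves a channel, and so does changing $01$ into
$10$ \cite{BDO16,Sch16}.  Both rules favor the bit that is decoded later.
Comparisons that favor the earlier bit, such as $011$ against $100$, are
harder to come by, even over binary erasure channels (BECs).

Start from a BEC of capacity $x$.  The digit $0$ turns the capacity into
$x^2$, and the digit $1$ turns it into $1-(1-x)^2$.  Applying the digits of a
string $\alpha$ from left to right produces a capacity $I_\alpha(x)$.  Write
$\alpha\beats\beta$ if $I_\alpha\geq I_\beta$ on $[0,1]$.  Exponents denote
repeated digits, and they may be real numbers (Section~\ref{sec:real}).

Wu and Siegel conjectured that $0^m1^{2^m}\beats1^m0^{2^m}$
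\cite[(45)]{WuS19}.  Lin and Wang answered with an exact criterion
\cite[Theorem~1]{LiW23}, which has since been applied to channels other than
BECs \cite{YLL24}.

\begin{theorem}[main theorem, Lin--Wang]\label{thm:main}
For real $m,n>0$,
\[ 0^m1^n\beats1^m0^n \iff \bigl(1-2^{-2^m}\bigr)^{2^n}\leq 1/2. \]
\end{theorem}

The proof in \cite{LiW23} is the only earlier one we know of.  It finds an
inequality for infinitesimal exponents, aligns copies of it along the global
solution of an initial value problem, and composes them over an ever finer
grid.  We instead keep $m$ and $n$ fixed and compare the \emph{slopes} of the
two capacities.  The key observation is that the logarithmic derivative of
the ratio of the slopes becomes concave when multiplied by $x(1-x)$.  One
application of Rolle's theorem then finishes the proof.

Comparing two distribution functions through the ratio of their densities is
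a classical method; see, e.g., \cite[Chapter~1]{ShS07}.  The convex function
that we meet is a Stolarsky mean, and its convexity is known \cite{LoP98}.
We include the two-line reason, so nothing below depends on a cited result.

Section~\ref{sec:real} recalls real exponents.  Section~\ref{sec:toy}
rehearses the argument on an example and may be skipped.
Section~\ref{sec:concave} proves the only lemma.  Section~\ref{sec:main}
proves Theorem~\ref{thm:main} and then recovers two corollaries of
\cite{LiW23}.

\section{Strings with Real Exponents}\label{sec:real}

Following \cite{LiW23}, let $0^p$ act as $x\mapsto x^{2^p}$ and let $1^p$ act
as $x\mapsto1-(1-x)^{2^p}$.  For a positive integer $p$, this agrees with
repeating the digit $p$ times.

Given $m,n>0$, put $a\coloneqq2^m>1$ and $b\coloneqq2^n>1$.  Then
\begin{equation}\label{equ:dual}
\begin{aligned}
I_{0^m1^n}(x) &= 1-(1-x^a)^b \eqqcolon F(x), \\
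I_{1^m0^n}(x) &= (1-(1-x)^a)^b = 1-F(1-x).
\end{aligned}
\end{equation}
The slope $F'(x)=abx^{a-1}(1-x^a)^{b-1}$ is positive on $(0,1)$.  The
difference of the two capacities and the log-ratio of their slopes are
\begin{align*}
\Delta(x) &\coloneqq F(x)+F(1-x)-1,      && 0\leq x\leq1, \\
D(x)      &\coloneqq \ln F'(x)-\ln F'(1-x), && 0<x<1.
\end{align*}
The function $\Delta$ is continuous, symmetric about $1/2$, and zero at both
endpoints.  The function $D$ vanishes at $1/2$ and has the same sign as
$\Delta'(x)=F'(x)-F'(1-x)$.

\section{$011\beats100$: A Rehearsal}\label{sec:toy}

For $011$ against $100$ we have $F'(x)=8x(1-x^2)^3$, which gives
\[ x(1-x)D'(x) = 7-\frac6{1+x}-\frac6{2-x}. \]
The right-hand side is concave and symmetric about $1/2$, so it never exceeds
its value at $1/2$, which is $-1$.  Hence $D$ is decreasing, and is positive
on $(0,1/2)$.  So $\Delta$ climbs from $0$ until the midpoint, and by symmetry
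$\Delta\geq0$ everywhere.

For other exponents, $x(1-x)D'(x)$ may change sign.  But it is always
concave, and that will be enough.

\section{Concavity for $0^m1^n$}\label{sec:concave}

\begin{lemma}[concavity]\label{lem:concave}
Let $a,b>1$ and $F(x)=1-(1-x^a)^b$.  Then
$G(x)\coloneqq x(1-x)F''(x)/F'(x)$ is concave on $(0,1)$.
\end{lemma}

\begin{IEEEproof}
Differentiating $\ln F'$ gives
\[ G(x) = (a-1)(1-x) - a(b-1)\,\frac{x^a(1-x)}{1-x^a}, \]
so it suffices to show that the last fraction is convex.  One plus that
fraction is
\begin{equation}\label{equ:mean}
\frac{1-x^{a+1}}{1-x^a}
= \frac{a+1}a \int_0^1 \bigl(t+(1-t)x^a\bigr)^{1/a}\,dt,
\end{equation}
as the substitution $u=t+(1-t)x^a$ shows.  The integrand is the $\ell^a$ norm
of the vector $\bigl(t^{1/a},(1-t)^{1/a}x\bigr)$, which is affine in $x$.
Hence the integrand is convex in $x$, and so is the integral.
\end{IEEEproof}

The integral in \eqref{equ:mean} is the Stolarsky mean of $x$ and $1$ with
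parameters $(a+1,a)$.  A relative of it appears in \cite[Lemma~3]{LiW23},
which amounts to the concavity of its limit as $a\to0$, the logarithmic mean.

\section{Proof of the Main Theorem (Theorem~\ref{thm:main})
         and Two Consequences}\label{sec:main}

Since $\Delta(1/2)=1-2(1-2^{-a})^b$, the theorem says that $\Delta\geq0$ on
$[0,1]$ if and only if $\Delta(1/2)\geq0$.  Only the ``if'' needs a proof.

\begin{IEEEproof}
By Lemma~\ref{lem:concave}, the function
\[ E(x) \coloneqq x(1-x)D'(x) = G(x)+G(1-x) \]
is concave.  It is also symmetric about $1/2$, so it is nondecreasing on
$(0,1/2]$.

Suppose that $\Delta(1/2)\geq0$ but the minimum of $\Delta$ is negative.  By
symmetry, the minimum is attained at some $c\in(0,1/2)$.  Then $\Delta'(c)=0$,
so $D(c)=0=D(1/2)$.  By Rolle's theorem, $E$ vanishes somewhere in $(c,1/2)$.
Hence $E\leq0$ on $(0,c]$.  On that interval $D$ is therefore nonincreasing,
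so $D\geq D(c)=0$, and so $\Delta'\geq0$.  This gives
$\Delta(c)\geq\Delta(0)=0$, a contradiction.
\end{IEEEproof}

The proof of Theorem~\ref{thm:main} is now complete.  We turn to two
consequences, both stated in \cite{LiW23}, whose names we keep.  The first
contains Wu and Siegel's conjecture, because $\log_2(\ln2)<0$.

\begin{corollary}[square]\label{cor:square}
Let $m,n>0$.  The relation $0^m1^n\beats1^m0^n$ holds if
$n\geq2^m+\log_2(\ln2)$ and fails if $n\leq2^m-1$.
\end{corollary}

\begin{IEEEproof}
We have $1-b2^{-a}<(1-2^{-a})^b\leq\exp(-b2^{-a})$.  In the first case
$b2^{-a}\geq\ln2$, and in the second $b2^{-a}\leq1/2$.  Apply
Theorem~\ref{thm:main}.
\end{IEEEproof}

The second compares strings that are not complements of each other.  Our
argument still applies if a point of tangency takes over the role of $1/2$.

\begin{proposition}[tangency]\label{pro:tangent}
Let $p,q,r,s>0$.  If $I_{0^p1^q}$ and $I_{1^r0^s}$ have the same value and
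the same slope at some $z\in(0,1)$, then $0^p1^q\beats1^r0^s$.
\end{proposition}

The proof is in Appendix~\ref{pf:tangent}.

\begin{corollary}[lightning]\label{cor:lightning}
Let $m>n>0$, and define $M$ and $N$ by
$(1-2^{-2^m})^{2^M}=(1-2^{-2^n})^{2^N}=1/2$.  Then
$0^{m-n}1^{M+n}\beats1^{N+m}0^{M-N}$.
\end{corollary}

\begin{IEEEproof}
Note that $M>N>0$, and call the two strings $\alpha$ and $\beta$.  By
\eqref{equ:dual}, $I_{0^m1^M}$ and $I_{1^m0^M}$ both fix $1/2$ and have equal
slopes there.  The same is true of $I_{0^n1^N}$ and $I_{1^n0^N}$.  By the
chain rule, the capacities of
\[ 0^m1^M1^n0^N = 0^n\alpha0^N \quad\text{and}\quad
   0^n1^N1^m0^M = 0^n\beta0^N \]
are tangent at $1/2$.  Since $0^n$ and $0^N$ act as diffeomorphisms of
$(0,1)$, the functions $I_\alpha$ and $I_\beta$ are tangent at $z=2^{-2^n}$.
Apply Proposition~\ref{pro:tangent}.
\end{IEEEproof}

\section{Conclusions}

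Lin and Wang's criterion follows, for all real $m,n>0$, from the concavity of
$x(1-x)F''/F'$.  The argument is tailored to strings made of two runs.  Their
Green's theorem and its Dyck-path corollary also treat strings with more runs;
those results are not needed for Theorem~\ref{thm:main}, and we have not
reproved them.

\appendices

\section{Proof of Proposition~\ref{pro:tangent}}\label{pf:tangent}

We must show that tangency at $z$ forces $0^p1^q\beats1^r0^s$.  This is used
only for Corollary~\ref{cor:lightning}.

\begin{IEEEproof}
Let $F_1\coloneqq I_{0^p1^q}$ and $F_2\coloneqq I_{0^r1^s}$, and let $G_1$
and $G_2$ be the concave functions that Lemma~\ref{lem:concave} assigns to
them.  By \eqref{equ:dual}, the difference $I_{0^p1^q}-I_{1^r0^s}$ is
\[ \Delta(x) \coloneqq F_1(x)+F_2(1-x)-1, \]
and it vanishes at $0$, $z$, and $1$.  As before,
$D(x)\coloneqq\ln F_1'(x)-\ln F_2'(1-x)$ has the sign of $\Delta'(x)$, and
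$E(x)\coloneqq x(1-x)D'(x)=G_1(x)+G_2(1-x)$ is concave.

Suppose that $\Delta$ attains a negative minimum at $c$.  Exchanging $F_1$
and $F_2$ replaces $\Delta(x)$ by $\Delta(1-x)$, so we may assume $0<c<z$.
Since $D(c)=D(z)=0$, Rolle's theorem gives $\xi\in(c,z)$ with $E(\xi)=0$.

If $E\leq0$ on $(0,c]$, then $D\geq D(c)=0$ there, and so
$\Delta(c)\geq\Delta(0)=0$, a contradiction.  Otherwise $E$ is positive
somewhere to the left of $\xi$, and concavity forces $E<0$ on $(\xi,1)$.
Then $D<D(z)=0$ on $(z,1)$, and so $\Delta(1)<\Delta(z)=0$, again a
contradiction.
\end{IEEEproof}

\end{document}
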